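\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\PR}{\mathbb{P}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\Conf}{\mathit{Conf}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\wPre}{\widetilde{\mathit{Pre}}}
\newcommand{\All}{\mathit{All}}
\newcommand{\Some}{\mathit{Some}}
\newcommand{\Sure}{\mathit{Sure}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\fault}{\rightsquigarrow}
\newcommand{\sub}{\sqsubseteq}

\title{Solving Stochastic B\"uchi Games on Faulty Channels\\
without a Finite Attractor}
\author{Claude}
\date{Autonomous unpublished manuscript}

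\begin{document}
\maketitle

\begin{abstract}
We study two-player stochastic games on channel systems where, at every
step, each message is independently replaced by a random word. This word
has a finite rational distribution under which the message may be lost
and may be left intact. Existing algorithms need a finite attractor, and
there need not be one when faults make messages proliferate. We prove
that almost-sure generalized B\"uchi games are decidable for every
\emph{non-critical} fault model (no irreducible block of its mean matrix
has spectral radius~$1$), provided the tests made on channel contents are
\emph{stable}. Subword, emptiness and first-letter tests are always
allowed. For channels with loss rate $\lambda>0$ and duplication rate
$\lambda'<1-\lambda$ we determine the exact frontier. With star-free
tests the games are decidable if and only if $\lambda'\neq\lambda$. With
arbitrary regular tests they are decidable if and only if
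$\lambda'<\lambda$.
\end{abstract}

\section{Introduction}

Channel systems are finite-state machines that communicate through
unbounded fifo queues. They are Turing-powerful, but some of their
liveness properties become decidable when messages are subject to random
faults. This remains true in the presence of two competing players:
Bertrand and Schnoebelen~\cite{BS13} show how to compute the
configurations from which Alice can satisfy a generalized B\"uchi
objective with probability one, whatever Bob does.

Their theorem, like the rest of this theory, relies on a \emph{finite
attractor}, a finite set of configurations to which every play returns
almost surely. They point out that this is a restrictive assumption. For
channels it amounts to asking that faults keep the queues short. If each
message is lost with probability $\lambda$ and duplicated with probability
$\lambda'$ at each step, their result applies when $\lambda'<\lambda$.

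The method does fail beyond that point. Take $\lambda'>\lambda$ and an idle
system with one message in its channel. The empty channel remains
reachable forever, so the fixpoint of~\cite{BS13} declares that it is
reached almost surely. The true probability is $\lambda/\lambda'$. This
raises the question whether the finite attractor marks the limit of
decidability, or only the limit of a proof technique. We show that, for
tests of the usual kinds, decidability extends to all fault rates outside
a set of measure zero.

\paragraph{Our contributions.}
We work with a general local-fault model in which each message is replaced
by a random word, drawn from a finite distribution that allows the message
to be lost and allows it to be left intact. This covers losses,
duplications, corruptions and bursts of spurious messages, with rates that
depend on the message. The faults then form a multi-type branching
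process, and we call the model \emph{non-critical} if none of its
irreducible components has growth rate exactly~$1$.

Our first contribution is a characterization of the winning sets of
almost-sure generalized B\"uchi games, and an algorithm that computes them,
for every non-critical model (Theorems~\ref{th-charac}
and~\ref{th-decid}). Tests on channel contents must be \emph{stable}
(Definition~\ref{def-stable}). Systems without guards qualify, and so do
subword, emptiness and first-letter tests. When all components are
subcritical every regular test is stable, so the local-fault case
of~\cite{BS13} is included. In the other cases channels can grow
exponentially. We show that, with high probability, a long channel
consists of a bounded front, a middle part that tests no longer see
changing, and a bounded tail. This reduces the game to finitely many
\emph{limit arenas} at a time.

Our second contribution shows that neither hypothesis can be dropped, and
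gives a complete classification for losses and duplications
(Theorem~\ref{th-frontier}). For fixed rational rates with $\lambda>0$ and
$\lambda+\lambda'<1$ it reads as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $\lambda'<\lambda$ & $\lambda'=\lambda$ & $\lambda'>\lambda$\\ \hline
star-free tests & decidable~\cite{BS13} & \textbf{undecidable} & \textbf{decidable}\\
regular tests & decidable~\cite{BS13} & \textbf{undecidable} & \textbf{undecidable}
\end{tabular}
\end{center}
With star-free tests, undecidability is thus confined to the point where
the two kinds of faults balance. It holds there already for Markov chains
with two channels and emptiness tests.

\paragraph{Related work on faulty channel systems.}
The local-fault model, with duplications and corruptions, is studied for
Markov chains in~\cite{ABRS05}, and a drift criterion for a finite
attractor is given in~\cite{BBS06}. Almost-sure B\"uchi objectives were
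solved for one player in~\cite{BBS07} and for two players in~\cite{AHAMS08}.
Later work treats generalized B\"uchi objectives~\cite{BS13}, parity
objectives under finite-memory strategies~\cite{ACMS14}, and concurrent
games~\cite{SNLA24}. All these algorithms concern models with a finite
attractor. We reuse their combination of a safety condition with a
positive-reachability condition, and the convergence argument based on
well-quasi-orders~\cite{BS13b}.

The weaker hypothesis of \emph{decisiveness}~\cite{ABM07} asks that almost
every run reach the target or a state from which the target is
unreachable. It underlies recent approximation algorithms for Markov
decision processes~\cite{BBBFV} and for probabilistic well-structured
systems~\cite{FFFY26}. The latter cover multi-type branching processes in
every regime, for upward-closed targets and without control or fifo
access. Our systems need not be decisive, as the idle system above shows.
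Undecidability was known for a different model, in which at most one
message is lost per step and losses are rare~\cite{ABIJ05}. That proof
simulates a perfect channel. Ours instead encodes halting in the drift of
a critical branching process with immigration, whose recurrence threshold
is classical~\cite{Pakes71}. Random substitutions without control have
been studied as random grammars~\cite{Mal98}.

\paragraph{Outline of the paper.}
Section~\ref{sec-games} defines the games. Section~\ref{sec-solve} solves
them in the non-critical case. Section~\ref{sec-dup} establishes the
classification for losses and duplications. Two estimates on branching
processes are proved in the Appendix.

\section{Stochastic games on faulty channels}
\label{sec-games}

\paragraph{Channel systems.}
A channel system has a finite set $Q$ of locations, $d\geq1$ channels, a
finite message alphabet $M$ and finitely many rules. Its configurations
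form the set $\Conf=Q\times(M^*)^d$. A \emph{region} is a Boolean
combination of conditions ``the location is $q$'', ``channel $j$ begins
with $a$'' and ``the contents of channel $j$ belong to $L$'', where $L$ is
regular.

A rule has a source location, a guard (a region), an operation, a target
location and a positive integer weight. The operation appends a letter to
a channel, receives a specified letter from the front of a channel, or
does nothing. We write $c\to x$ if a rule enabled in $c$ leads to $x$, and
assume that every configuration enables some rule. The set $\Conf$ is
partitioned into regions $\Conf_A$, $\Conf_B$ and $\Conf_P$, in which the
next rule is chosen by Alice, by Bob, and at random in proportion to the
weights of the enabled rules, respectively.

We write $\sub$ for the subword order, extended channel by channel to
configurations with the same location. By Higman's lemma, every
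upward-closed set has finitely many minimal elements and every decreasing
sequence of downward-closed sets is eventually constant.

\paragraph{Fault models.}
\begin{definition}
A \emph{fault model} $\theta$ assigns to each $a\in M$ a finitely supported
distribution on $M^*$, with rational probabilities, under which both the
empty word and the word $a$ have positive probability.
\end{definition}
A \emph{perturbation} replaces every message independently according to
$\theta$. We write $\theta(w)$ for the random word obtained from $w$, and
$x\fault c$ if $c$ is a possible result of perturbing $x$. Throughout,
$p$ is the least positive probability in $\theta$, and $b\geq2$ bounds the
lengths of the replacement words.

Let $G_{aa'}$ be the expected number of letters $a'$ in $\theta(a)$. A
\emph{class} is a strongly connected component $K$ of the graph with edges
$G_{aa'}>0$, and $\Gamma_K$ is the set of letters reachable from $K$. The
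class is \emph{subcritical}, \emph{critical} or \emph{supercritical} as the
spectral radius of the block $G_K$ is $<1$, $=1$ or $>1$. This can be
decided. The model is \emph{non-critical} if no class is critical.

The main example is $\theta_{\lambda,\lambda'}$, where $\lambda>0$,
$\lambda'\geq0$ and $\lambda+\lambda'<1$. It replaces $a$ by the empty word
with probability $\lambda$, by $aa$ with probability $\lambda'$, and by $a$
otherwise. Its classes are singletons, with spectral radius
$1-\lambda+\lambda'$.

\paragraph{Plays and objectives.}
A play is a sequence $x_0\fault c_0\to x_1\fault c_1\to\cdots$. A
\emph{step} is a perturbation followed by a rule. Strategies see the
configurations met so far and may randomize. Given goal regions
$R_1,\ldots,R_r$, Alice \emph{wins} if she has a strategy such that,
against every strategy of Bob, almost surely each $R_i$ contains
infinitely many $c_t$. Let $D^*$ be the set of $x_0$ from which she wins.
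Let $W$ be the set of $c_0$ from which she wins when the play begins with
a rule.

Write $\Pre(X)$ and $\wPre(X)$ for the sets of configurations having some,
respectively all, of their $\to$-successors in $X$. Write $\Some(X)$ and
$\All(X)$ for the same notions with $\fault$. We also use
\begin{align*}
\Sure(X)&=(\Conf_A\cap\Pre(X))\cup(\neg\Conf_A\cap\wPre(X)),\\
\Pos(X)&=(\neg\Conf_B\cap\Pre(X))\cup(\Conf_B\cap\wPre(X)).
\end{align*}
All these operators map regions to regions effectively; $\Some$ is an
inverse finite substitution and $\All$ is its dual. If $x'\sub x$ and
$x'\fault c$, then $x\fault c$, since the extra messages can be lost. Hence
$\Some(X)$ is upward-closed and $\All(X)$ is downward-closed. As the
objective does not depend on finite prefixes,
\begin{equation}\label{eq-WD}
W=\Sure(D^*)\qquad\text{and}\qquad D^*=\All(W).
\end{equation}
In particular $D^*$ is downward-closed.

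\paragraph{Genealogy.}
For the analysis we attach to every initial or sent message an independent
random ordered tree that lists its descendants under $\theta$. We write
$\theta^t(w)$ for the $t$-th generation descending from a word $w$,
ignoring receptions. Given everything that has happened up to $x_t$, the
trees of the messages of $x_t$ are independent and have their original
laws.

The \emph{erosion} of $w$ is defined from the same trees: $w^{[0]}=w$, and
$w^{[t+1]}$ is $\theta(w^{[t]})$ with its first letter, if any, removed. A
step receives at most one message, so induction on $t$ gives the following.

\begin{fact}\label{fact-erosion}
Let $w$ be a factor of a channel in $x_k$. Under all strategies, the
descendants of $w$ present in $x_{k+t}$ form a suffix of $\theta^t(w)$ that
has $w^{[t]}$ as a suffix.
\end{fact}

\section{Solving generalized B\"uchi games}
\label{sec-solve}

In this section $\theta$ is non-critical.

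\subsection{Floods and limit arenas}

Let $K$ be a supercritical class. An \emph{$n$-flood of type $K$}, for
$n\geq1$, is a word over $\Gamma_K$ that can be cut into $n$ factors, each
containing every letter of $\Gamma_K$. We call these factors \emph{arches}.
Deleting a letter costs at most one arch. The next lemma, proved in the
Appendix, says that floods can form and can outgrow any reader.

\begin{lemma}\label{lem-flood}
\begin{enumerate}
\item For every $n$, each letter of a supercritical class $K$ can become an
$n$-flood of type $K$ after finitely many perturbations.
\item Given $m$, one can compute $m^+\geq m$ such that, for every
$m^+$-flood $f$, with probability at least $1/2$ all the words $f^{[t]}$
are $m$-floods of the same type as $f$.
\end{enumerate}
\end{lemma}

\begin{definition}\label{def-stable}
A regular language $L$ is \emph{stable} if there is an $m$ such that
$ufv\in L\Leftrightarrow uf'v\in L$ for all words $u,v$ and all $m$-floods
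$f,f'$ of the same type. A region is stable if it is given using stable
languages (conditions on locations and first letters are unrestricted).
A game is stable if its guards, goals and partition are stable regions.
\end{definition}

There are three basic examples.
\begin{itemize}
\item Two $m$-floods of the same type have the same subwords of length at
most $m$. So the tests $u\sub w$, emptiness tests, and all downward-closed
sets of configurations are stable, for every $\theta$.
\item If there is no supercritical class, every regular language is stable.
\item Under $\theta_{\lambda,\lambda'}$ floods are powers of one letter.
Star-free languages have aperiodic syntactic monoids, so they are stable.
\end{itemize}

From now on the game is stable. A \emph{skeleton} is a tuple
$s=(s_1,\ldots,s_d)$ of finite sequences of supercritical classes. Channel
$j$ is \emph{flooded} if $s_j$ is nonempty. An \emph{$s$-configuration}
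$\xi$ consists of a location, a word $y_j$ for each channel (its
\emph{tail}), and a letter $\alpha_j\in\Gamma_{K_1}$ for each flooded
channel with $s_j=K_1\cdots K_k$ (its \emph{head}). An \emph{$n$-instance}
of $\xi$ is a configuration with the same location in which channel $j$
contains $f_1\cdots f_k\,y_j$, where $f_i$ is an $n$-flood of type $K_i$ and
$f_1$ begins with $\alpha_j$. An unflooded channel just contains $y_j$.

For large $n$, a stable region $X$ contains all or none of the
$n$-instances of $\xi$. We write $\xi\in X$ in the first case.

\begin{definition}
The \emph{limit arena} $\Gcal_s$ has the $s$-configurations as states. The
owner of a state and its enabled rules are those of its large instances.
Rules act as usual on the location and the tails, except that a reception
from a flooded channel leaves that channel unchanged. The relation
$\fault$ acts as usual on the tails and replaces each head by an arbitrary
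letter of its alphabet $\Gamma_{K_1}$.
\end{definition}

\subsection{A characterization of winning sets}

Let $D\subseteq\Conf$ be downward-closed. For a skeleton $s$ and a goal
$R_i$, consider the least fixpoint
\begin{equation}\label{eq-U}
U_{s,i}(D)=\mu Y.\ \Some\bigl(R_i\cup\Pos(D\cap Y)\bigr),
\qquad\text{evaluated in }\Gcal_s.
\end{equation}
We say that $D$ is \emph{safe} if $D\subseteq\All(\Sure(D))$ in the real
arena. We say that $D$ is \emph{live} if, for all $s$ and $i$, every
$s$-configuration in $D$ belongs to $U_{s,i}(D)$.

The two conditions treat floods differently. A flood can always collapse,
so Alice must be safe against that event. It may well never collapse, so
she cannot count on that event to reach a goal. Let $\sigma_D$ be the
memoryless strategy that chooses uniformly among the enabled rules leading
into $D$.

\begin{theorem}[Characterization of winning sets]\label{th-charac}
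For a stable game with a non-critical fault model, $D^*$ is the largest
downward-closed set that is safe and live. The strategy $\sigma_{D^*}$ wins
from every configuration of $W=\Sure(D^*)$. In particular, among
non-critical models, $W$ depends only on the supports of $\theta$ and on
which classes are supercritical.
\end{theorem}

\begin{theorem}[Decidability]\label{th-decid}
Given a non-critical fault model and a stable game, the winning set $W$ is
a region that can be computed.
\end{theorem}

Both theorems follow from correctness (Proposition~\ref{prop-correct}) and
completeness (Proposition~\ref{prop-complete}). We first check that
liveness involves only finitely many arenas.

Given $D$, let $h$ be the product of the syntactic morphisms of the stable
languages that describe the game and $D$. Choose $m$ such that, for each
supercritical $K$, the morphism $h$ takes a single value $e_K$ on the
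$m$-floods of type $K$. Such an $m$ exists by stability. It can be found by
search, since the $m$-floods of a given type form a regular language. Let
$\Ecal$ be the submonoid generated by the $e_K$. \emph{Up to the end of
Proposition~\ref{prop-complete}, the symbols $h$, $m$ and $\Ecal$ have this
meaning for the set $D$ under consideration.}

\begin{lemma}\label{lem-effective}
There is an $H$ such that every fixpoint $U_{s,i}(D)$ is reached after $H$
iterations. One can decide whether $D$ is live and, if it is not, compute
$s$, $i$ and an $s$-configuration in $D\smallsetminus U_{s,i}(D)$.
\end{lemma}
\begin{proof}
The arena $\Gcal_s$, with its subsets $D$ and $R_i$, depends on
$s_j=K_1\cdots K_k$ only through $K_1$ and $e_{K_1}\cdots e_{K_k}$. So there
are finitely many arenas to consider, and representatives can be listed.
In each one, the approximants of~\eqref{eq-U} are computable regular sets.
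They increase, and they are upward-closed in the tails because they are
values of $\Some$. By Higman's lemma they stabilize. It remains to test
inclusions of regular sets.
\end{proof}

Membership of an $s$-configuration in $D$, or in an approximant
of~\eqref{eq-U}, does not depend on its heads. Heads therefore matter only
just after a perturbation.

\subsection{A substitute for the finite attractor}

A message $a$ is \emph{settled at age $t$} if $h(\theta^{t'}(a))$ is the
same element of $\Ecal$ for all $t'\geq t$. This is a property of its tree.
The following is proved in the Appendix.

\begin{lemma}\label{lem-settle}
There are $C$ and $\beta\in(0,1)$ such that every message is settled at age
$t$ with probability at least $1-C\beta^t$.
\end{lemma}

The difficulty is that the players choose where the front of a channel
lies, and could try to move it into an atypical part of the genealogy. We
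control this with a potential function.

Call a letter \emph{fertile} if it can reach a supercritical class, and
\emph{sterile} otherwise. Sterile letters produce only sterile letters.
Since no class is critical, the restriction of $G$ to them has spectral
radius less than $1$. Hence there are $\rho\in(0,1)$ and weights
$\omega_a\geq1$ with $\sum_{a'}G_{aa'}\omega_{a'}\leq\rho\,\omega_a$ for
sterile $a$: take $\omega=\sum_k G^k\mathbf{1}$ on the sterile letters. Put
$\omega_a=1$ for fertile $a$.

Let $\pi_a>0$ be the probability that the tree of $a$ is finite. It equals
$1$ for sterile $a$, and is less than $1$ for fertile $a$ by
Lemma~\ref{lem-flood}. For $\eta\in(0,1]$ and $w=a_1\cdots a_n$ let
\[
\varphi(w)=\prod_{i=1}^n\pi_{a_i}^{\eta},\qquad
V(w)=\sum_{i=1}^n\varphi(a_1\cdots a_{i-1})\,\omega_{a_i},\qquad
\kappa=\max_{a\in M}\pi_a^{-\eta}.
\]
We fix $\eta$ so small that $\kappa\rho<1$ and $\kappa\beta<1$.

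\begin{lemma}\label{lem-potential}
\begin{enumerate}
\item $\PR(|w^{[t]}|<n)\leq\kappa^{n+t}\varphi(w)$ for all $w$, $t$ and $n$.
\item There is a $\Lambda$ such that, under all strategies, the contents
$w_t$ of any channel in $x_t$ satisfy
$\EX V(w_t)\leq\Lambda+(\kappa\rho)^tV(w_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The expected product of the $\pi_{a'}$ over the letters of $\theta(a)$ is
$\pi_a$. Jensen's inequality and independence give
$\EX\varphi(\theta(w))\leq\varphi(w)$. Removing a letter multiplies
$\varphi$ by at most $\kappa$, so $\EX\varphi(w^{[t]})\leq\kappa^t\varphi(w)$.
A word shorter than $n$ has $\varphi\geq\kappa^{-n}$, and Markov's
inequality gives~(1).

From $V(uv)=V(u)+\varphi(u)V(v)$ and independence we get
\[
\EX V(\theta(a_1\cdots a_n))\leq
\sum_i\varphi(a_1\cdots a_{i-1})\,\EX V(\theta(a_i)).
\]
For sterile $a$ we have $\EX V(\theta(a))\leq\rho\,\omega_a$. For fertile $a$
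this expectation is at most $b\max\omega$, and the coefficients
$\varphi(a_1\cdots a_{i-1})$ of successive fertile positions decrease
geometrically. So $\EX V(\theta(w))\leq\rho V(w)+C_1$ for a constant $C_1$.
A reception multiplies $V$ by at most $\kappa$, and a send adds at most
$\max\omega$. Thus $\EX V(w_{t+1})\leq\kappa\rho\,\EX V(w_t)+C_2$ for a
constant $C_2$, which gives~(2).
\end{proof}

A word $z$ is \emph{steady} if $h(z)\in\Ecal$ and, with probability at least
$1/2$, $h(\theta^t(z))=h(z)$ for all $t$. A word is \emph{$(n_0,N)$-tame} if
it has length at most $N$, or has the form $uzv$ where $z$ is steady,
$|u|+|v|\leq N$, and $u$ has a fertile letter beyond its first $n_0$
positions.

\begin{proposition}\label{prop-tame}
For every $n_0$ there is an $N$ with the following property. For every
$x_0$ there is a $t$ such that, under all strategies, with probability at
least $1/2$ every channel of $x_t$ is $(n_0,N)$-tame.
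\end{proposition}
\begin{proof}
Let $\delta=1/(8d)$. Fix a channel, with contents $w_t$ in $x_t$. We show
that for all large $t$ it fails to be tame with probability at most
$3\delta$. All bounds are uniform in the strategies.

\emph{The front.}
By Lemma~\ref{lem-potential}(2), for large $t$ we have
$V(w_t)\leq(\Lambda+1)/\delta$ with probability at least $1-\delta$. Fix an
integer $n>n_0+\kappa^{n_0}(\Lambda+1)/\delta$. If this bound on $V$ holds
and $|w_t|\geq n$, then one of the positions $n_0+1,\ldots,n$ is fertile.
Otherwise each of them would contribute at least $\kappa^{-n_0}$ to
$V(w_t)$.

\emph{The factorization.}
Words shorter than $n$ will be tame, so suppose $|w_t|\geq n$, and call the
$n$-th message of $w_t$ the \emph{pivot}. A \emph{founder} is
\begin{enumerate}
\item[(i)] a sibling, lying to the right, of the pivot or of one of its
ancestors; or
\item[(ii)] an initial or sent message of this channel, up to time $t$,
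that comes after the oldest ancestor of the pivot.
\end{enumerate}
The age of a founder is the number of perturbations between its creation
and $x_t$. Receptions have never passed the line of ancestors of the pivot.
So the part of $w_t$ after the pivot consists of the complete current
generations of the founders: first those of kind~(i) by increasing age,
then those of kind~(ii) by decreasing age.

Let $T\leq t$, and call a founder \emph{old} if its age is at least $T$.
The descendants of the old founders form a factor $z$. We get $w_t=uzv$,
where $u$ contains the first $n$ messages and
$|u|+|v|\leq N:=n+2Tb^T$. This factorization is determined by the genealogy
up to time $t$.

\emph{Old founders are settled.}
Let $\mathit{Bad}$ be the event that $|w_t|\geq n$ and some old founder is
not settled at its current age. At most one message is sent per step. By
Lemma~\ref{lem-settle}, founders of kind~(ii) contribute at most
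$C|w_0|\beta^t+C\sum_{j\geq T}\beta^j$ to $\PR(\mathit{Bad})$.

A founder of kind~(i) and age $j$ is a child of the pivot's ancestor in
$w_k$, where $k=t-j-1$. Condition on the history up to $x_k$, and let $P_i$
be the prefix of $w_k$ of length $i-1$. If the ancestor is the $i$-th
message of $w_k$, then fewer than $n$ descendants of $P_i$ are present in
$w_t$. By Fact~\ref{fact-erosion} this implies $|P_i^{[j+1]}|<n$.

That last event depends only on the trees of $P_i$, and has probability at
most $\kappa^{n+j+1}\varphi(P_i)$. Independently of it, the $i$-th message
has a child that is unsettled at age $j$ with probability at most
$bC\beta^j$. Since $\sum_i\varphi(P_i)\leq V(w_k)$, founders of kind~(i)
contribute at most
\[
\sum_{j=T}^{t-1}bC\kappa^{n+1}(\kappa\beta)^j\,\EX V(w_{t-j-1})
\ \leq\ bC\kappa^{n+1}\Bigl(\frac{\Lambda\nu^T}{1-\nu}
+t\,\nu^{t-1}V(w_0)\Bigr),
\]
where $\nu=\max(\kappa\beta,\kappa\rho)<1$. Choose $T$ large, independently
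of $x_0$, and then $t$ large. Then $\PR(\mathit{Bad})\leq\delta$.

Outside $\mathit{Bad}$, we have $h(z)\in\Ecal$ and all later generations of
$z$ have image $h(z)$. Hence, given a history up to $x_t$ in which $z$ is
not steady, $\mathit{Bad}$ has probability at least $1/2$. So $z$ fails to be
steady with probability at most $2\delta$.
\end{proof}

\subsection{Correctness}

\begin{proposition}[Correctness]\label{prop-correct}
If $D$ is downward-closed, safe and live, then $\sigma_D$ wins from every
$x_0\in D$. In particular $D\subseteq D^*$.
\end{proposition}
\begin{proof}
By safety, $\sigma_D$ keeps every $x_t$ in $D$. We find a $\gamma>0$ such
that, from every $x\in D$ and for every $i$, the goal $R_i$ is visited with
probability at least $\gamma$, within a time that depends only on $x$,
whatever Bob does. Applying this repeatedly shows that each $R_i$ is almost
surely visited infinitely often.

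Take $H$ from Lemma~\ref{lem-effective}. Choose $n_0\geq1$ such that every
fertile letter can become an $(m+2H+1)$-flood in exactly $n_0$
perturbations. This is possible: the letter produces a supercritical
letter, its other descendants are lost, Lemma~\ref{lem-flood}(1) applies,
and the result can wait intact. Let $N$ be given by
Proposition~\ref{prop-tame}. It suffices to find $\gamma$ for those $x\in D$
whose channels are all $(n_0,N)$-tame.

Write each channel longer than $N$ as $uzv$. With probability at least
$2^{-d}$, all generations of each of these words $z$ have image $h(z)$.
Condition on trees of the words $z$ with this property, and call a message
\emph{free} if it does not descend from one of them.

During the next $n_0+H$ steps, the number of free messages is bounded
independently of $x$. So every possible perturbation of the free messages
has conditional probability bounded below. The same holds for every rule
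that chance or $\sigma_D$ may choose. It is therefore enough to show that,
by prescribing these outcomes, we can force a visit to $R_i$ within $n_0+H$
steps against Bob.

\emph{Building a flood at the front.}
In each word $u$, pick a fertile letter beyond the first $n_0$ positions and
let it become an $(m+2H+1)$-flood in $n_0$ perturbations. Keep the first
$n_0$ letters of $u$ intact, so that they absorb the receptions, and lose
what remains of them in the $n_0$-th perturbation. Lose all other letters of
$u$ at once. The $n_0$-th rule costs the flood at most one arch.

After $n_0$ steps the channel contains $fz'y$, where $f$ is a free
$(m+2H)$-flood of some type $K$, $z'$ is the current generation of $z$, and
$y$ is free. Since $h(z)\in\Ecal$, we can write
$h(z)=e_{K_2}\cdots e_{K_k}$, possibly as an empty product. Give this channel
the sequence $KK_2\cdots K_k$, and give the short channels the empty
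sequence. This defines a skeleton $s$.

\emph{Following the limit arena.}
Say that a configuration \emph{represents} an $s$-configuration $\xi$ if it
has the same location, its unflooded channels contain their tails, and each
flooded channel contains $fz'y$ as above, with $y$ the tail and $f$ an
$m$-flood. Its channels then have the same images under $h$ as those of the
$m$-instances of $\xi$. So it lies in $D$ if and only if $\xi$ does. If the
floods begin with the heads of $\xi$, it also agrees with $\xi$ on guards,
goals and ownership.

Let $Y_k$ be the approximants of~\eqref{eq-U}. The current configuration
lies in $D$, so by liveness it represents some $\xi\in Y_H$. Suppose that we
represent $\xi\in Y_{k+1}$, with at least $m+2(k+1)$ arches in each $f$.
Choose $\xi\fault\xi'$ with $\xi'\in R_i\cup\Pos(D\cap Y_k)$. Prescribe the
same perturbation on the tails. In each $f$, lose the letters before the
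first occurrence of the new head and keep the others. This costs at most
one arch, and the result represents $\xi'$ with the correct heads.

If $\xi'\in R_i$ we are done. Otherwise every rule of Bob, or some rule of
Alice or of chance, leads into $D\cap Y_k$. A rule of Alice that does so is
among those used by $\sigma_D$. The rule costs at most one more arch, so we
now represent an element of $Y_k$ with at least $m+2k$ arches. Since
$Y_0=\emptyset$, the goal is reached within $H$ steps.
\end{proof}

\begin{remark}[On pure strategies]
The proof gives Alice probability $\gamma$ in a finite game, namely reaching
$R_i$ within a fixed horizon while staying in $D$. By backward induction a
pure strategy does as well. Playing such strategies one after another,
cycling through the goals, wins almost surely. A randomized strategy of Bob
is a mixture of pure ones. So $W$ is unchanged if, as in~\cite{BS13}, both
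players use pure strategies.
\end{remark}

\subsection{Completeness}

\begin{proposition}[Completeness]\label{prop-complete}
Let $D\supseteq D^*$ be downward-closed. If $D$ is not safe or not live, one
can compute a configuration $x\in D\smallsetminus D^*$.
\end{proposition}
\begin{proof}
By~\eqref{eq-WD}, $D^*\subseteq\All(\Sure(D))$. So if $D$ is not safe, any
element of the region $D\smallsetminus\All(\Sure(D))$ will do.

If $D$ is not live, Lemma~\ref{lem-effective} provides an $s$-configuration
$\xi_0\in D\smallsetminus U$, where $U=U_{s,i}(D)$. Let $x$ be an
$m^+$-instance of $\xi_0$, so that $x\in D$. Suppose that Alice has a winning
strategy from $x$. Under this strategy, whatever Bob does, all $x_t$ almost
surely lie in $D^*\subseteq D$.

By Lemma~\ref{lem-flood}(2) and independence, with positive probability all
erosions of all the floods of $x$ are $m$-floods. This event depends only
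on their trees. On it, by Fact~\ref{fact-erosion}, the remaining
descendants of each flood form an $m$-flood in every $x_t$ and every $c_t$.
The play then consists of $m$-instances of the states of a play
$\xi_0\fault\xi'_0\to\xi_1\fault\cdots$ in $\Gcal_s$, apart from the
irrelevant heads of the $\xi_t$. The tails are the descendants of the
initial tails and of the sent messages.

Let Bob follow this play of $\Gcal_s$ for as long as the floods persist, and
move outside $D\cap U$ whenever he can. If $\xi_t\notin U$,
then~\eqref{eq-U} gives $\xi'_t\notin R_i\cup\Pos(D\cap U)$. So
$\xi_{t+1}\notin D\cap U$, whoever moves. As $\xi_{t+1}\in D$, we get
$\xi_{t+1}\notin U$. Thus, with positive probability, $R_i$ is never
visited.

This strategy of Bob looks at the past genealogy. Replace each of its
choices by its conditional distribution given the sequence of
configurations so far. The result is an ordinary randomized strategy with
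the same law on plays, because Alice, chance and the perturbations do not
depend on the past genealogy. This contradicts the choice of Alice's
strategy.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th-charac} and~\ref{th-decid}]
Proposition~\ref{prop-complete} with $D=D^*$ shows that $D^*$ is safe and
live. Proposition~\ref{prop-correct} shows that it is the largest such set
and that $\sigma_{D^*}$ wins. Safety and liveness refer to $\theta$ only
through its supports and its supercritical classes.

To compute $D^*$, start with $D=\Conf$. While $D$ is not both safe and live,
compute $x\in D\smallsetminus D^*$ and remove from $D$ all $x'$ with
$x\sub x'$. Since $D^*$ is downward-closed, $D\supseteq D^*$ is preserved. The
sets $D$ are downward-closed and decrease strictly, so the loop terminates
by Higman's lemma. At that point $D=D^*$, and we return $\Sure(D)$.
\end{proof}

\section{Stochastic games with losses and duplications}
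\label{sec-dup}

We now fix the rates, and consider the problem of deciding whether Alice
wins a given game from a given configuration.

\begin{theorem}[The decidability frontier]\label{th-frontier}
Fix rationals $\lambda>0$ and $\lambda'\geq0$ with $\lambda+\lambda'<1$, and
let the faults follow $\theta_{\lambda,\lambda'}$.
\begin{enumerate}
\item If guards, goals and partition are given by star-free languages, the
problem is decidable if and only if $\lambda'\neq\lambda$.
\item If they are given by arbitrary regular languages, the problem is
decidable if and only if $\lambda'<\lambda$.
\end{enumerate}
\end{theorem}

Decidability follows from Theorem~\ref{th-decid} and the examples after
Definition~\ref{def-stable}. Undecidability is given by
Propositions~\ref{prop-critical} and~\ref{prop-count}.

\subsection{Balanced rates}

\begin{proposition}\label{prop-critical}
Fix a rational $\lambda\in(0,1/2)$. Under $\theta_{\lambda,\lambda}$ it is
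undecidable whether a given location is almost surely reached, and whether
it is almost surely visited infinitely often. This holds for systems with
two initially empty channels in which all rules are chosen by chance and
guards only test emptiness.
\end{proposition}

A channel that is fed with $\lambda$ messages per step and never read lies
on the border between recurrence and transience. We feed a channel at this
rate, plus a fluctuation that is biased exactly when a given machine halts.

A \emph{queue machine} is a deterministic finite program with one perfect
fifo queue, initially empty. An instruction sends a letter, or receives the
first letter and branches on it (blocking if there is none), or halts. Such
machines simulate Turing machines~\cite{BZ83}, so it is undecidable whether
a given one halts with an empty queue. Fix a queue machine.

\paragraph{Trials.}
A \emph{trial} is a sequence of actions on a \emph{work} channel, each
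action being one rule. The channel is empty at the start and may be
perturbed any fixed number of times between actions. The trial first
simulates the machine. Each action of the simulation aborts it with
probability $1/2$, and otherwise executes the next instruction as follows.
\begin{itemize}
\item To send $a$, draw a fair bit $\chi$ and send $(a,i,\chi)$, where $i$ is
the parity of the number of earlier sends.
\item To receive, abort if the channel is empty. Otherwise receive its first
message $(a,i,\chi)$. Abort if $i$ is not the parity of the number of earlier
receptions, and otherwise branch on $a$.
\end{itemize}
The control keeps a \emph{checksum}, the sum modulo $2$ of all bits $\chi$
sent or received in the simulation. After an abort or a halt, the trial
receives one message per action until it finds the channel empty. It then
ends with a \emph{sign}: a fair choice of $\pm1$ after an abort, and
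$(-1)^{\text{checksum}}$ after a halt.

Let $L$ be the number of actions of the trial. Let $F=1$ if the simulation
halts and has received a descendant of every message it sent, and $F=0$
otherwise.

\begin{lemma}\label{lem-trial}
We have $\EX L<\infty$, and $\PR(F=1)>0$ if and only if the machine halts
with an empty queue. Given $(L,F)$, the sign is $+1$ if $F=1$ and is uniform
if $F=0$.
\end{lemma}
\begin{proof}
The simulation has at most $2$ actions on average. Perturbations preserve
the expected number of messages, so the expected number of receptions is at
most the expected number of sends. Hence $\EX L\leq5$.

Consider a simulation that halts. Consecutive receptions have different
parities and the channel is fifo. So the received messages descend from
distinct sent messages, in the order of sending. If $F=1$, the $k$-th
reception therefore returns the $k$-th message sent. The simulation is then
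the true run of the machine, it ends with an empty queue, and the checksum
is $0$. Conversely, if the machine halts with an empty queue, then with
positive probability there is no fault and no abort, and $F=1$.

If the simulation halts and $F=0$, some bit enters the checksum exactly
once. The bits affect nothing but the checksum. So, given everything else,
the sign is uniform. After an abort it is uniform by construction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-critical}]
Choose $\ell$ such that $\mu=\lambda\ell$ is an integer and $\mu+3\leq\ell$.
The system runs one trial after another, in \emph{periods} of exactly $\ell$
steps. The first step of a period performs one action. The following steps
send $\mu$ messages to a second channel, the \emph{counter}, except that
they send $\mu+\text{sign}$ messages if a trial has just ended. The other
steps are idle, with one exception: if a trial has ended in this period,
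the last step tests whether the counter is empty. A successful test leads
to the goal location, which is a copy of the initial location.

After a successful test both channels are empty, so the process starts
afresh. Let $p_n$ be the probability that the test after the $n$-th trial
succeeds. The number of successes is geometric or almost surely infinite.
So the goal is reached almost surely if and only if it is visited
infinitely often almost surely, if and only if $\sum_np_n=\infty$.

\emph{Estimating $p_n$.}
Let $u_t$ be the probability that a message has descendants after $t$
perturbations. Then $u_0=1$ and $u_{t+1}=u_t-\lambda u_t^2$, that is,
$1/u_{t+1}=1/u_t+\lambda/(1-\lambda u_t)$. This gives first
$1/u_t\geq\lambda t$ and then $1/u_t=\lambda t+O(\log t)$.

At the time of a test, a message sent in the $j$-th last period has been
through $t$ perturbations, with $(j-1)\ell<t\leq j\ell$. Thus, for some
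constant $c\in(0,1)$,
\begin{equation}\label{eq-ut}
\log(1-u_t)=-\frac{1}{\mu j}+O(j^{-3/2})
\qquad\text{and}\qquad u_t\geq\frac cj .
\end{equation}
Given the trials, the counter is empty with probability $\prod(1-u_t)$, the
product ranging over all messages sent to it.

Number the first $n$ trials backwards. Their data
$(L_1,F_1),\ldots,(L_n,F_n)$ are independent and identically distributed.
Let $S_k=1+L_1+\cdots+L_k$, so that trial $k+1$ ends in the $S_k$-th last
period. Condition on these data. By~\eqref{eq-ut}:
\begin{itemize}
\item The basic $\mu$ messages of all $S_n-1$ periods contribute a factor
$\Theta(1/S_n)$.
\item If $F_{k+1}=1$, the extra message contributes at most $1-c/S_k$.
\item If $F_{k+1}=0$, one message is added or omitted with equal
probabilities, independently of the other trials. The average correction is
$\frac12\bigl((1-u_t)+(1-u_{t'})^{-1}\bigr)$, with $t$ and $t'$ in the same
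period. This is at least $1/2$ and equals $1+O(S_k^{-3/2})$. As $S_k>k$, the
product of these corrections lies between two positive constants.
\end{itemize}

\emph{If the machine does not halt with an empty queue}, all $F_k$ vanish.
By Jensen's inequality, $p_n\geq c'\,\EX[1/S_n]\geq c'/(1+n\,\EX L)$ for some
$c'>0$. So $\sum_np_n=\infty$.

\emph{If it does}, then $p_n=O(\EX[P_n/S_n])$, where
$P_n=\prod_{k<n}(1-cF_{k+1}/S_k)$. We may use one infinite sequence
$(L_k,F_k)$ for all $n$. Put $\epsilon=c\,\PR(F=1)>0$ and
$\gamma=\epsilon/(2\,\EX L)<1$. From $(1+y)^\gamma\leq1+\gamma y$ we obtain
\[
\EX\bigl[S_{k+1}^\gamma P_{k+1}\bigm|(L_j,F_j)_{j\leq k}\bigr]
\leq S_k^\gamma P_k\Bigl(1+\frac{\gamma\,\EX L-\epsilon}{S_k}\Bigr)
=S_k^\gamma P_k-\frac{\epsilon}{2}\,S_k^{\gamma-1}P_k .
\]
Taking expectations and summing gives
$\sum_k\EX[S_k^{\gamma-1}P_k]\leq2/\epsilon$. So $\sum_np_n<\infty$.
\end{proof}

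\begin{remark}[On chance moves]
The model of~\cite{BS13} has no chance moves, but a third channel can
provide the coins. Using one action per period, send a message to it, note
at the next action whether it is empty, and then empty it. Do this twice,
and start again if the two observations agree (von Neumann's trick). By
symmetry, the resulting bit is fair and independent of the time spent. That
time has finite mean, by the counting argument of Lemma~\ref{lem-trial}. So
the lemma and the proof above still apply, to a system with deterministic
control.
\end{remark}

\subsection{Guards that count}

When duplications dominate, a guard that counts modulo $n$ can use the
lengths of floods as random numbers. We reduce from the \emph{value~$1$
problem}: given a probabilistic finite automaton with rational transition
probabilities, is $\sup_u\mathit{acc}(u)=1$, where $\mathit{acc}(u)$ is the
probability of accepting $u$? Gimbert and Oualhadj proved it
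undecidable~\cite{GO10}.

\begin{proposition}\label{prop-count}
Fix rationals $0<\lambda<\lambda'$ with $\lambda+\lambda'<1$. Under
$\theta_{\lambda,\lambda'}$, almost-sure B\"uchi games with regular guards are
undecidable, even with one channel and with Alice choosing all rules.
\end{proposition}
\begin{proof}
Add to the automaton a letter $\$$ that acts as the identity, and a second
copy of every letter. The value is unchanged, and is now approached by
nonempty words in which consecutive letters differ. We may assume there is
one initial state. Let $n$ be an even common denominator of the transition
probabilities. The messages are the letters of the automaton and a
separator $\#$.

\emph{The guard.}
A \emph{block} of a word is a maximal factor of equal letters. A
\emph{segment} is a maximal nonempty $\#$-free factor that is followed by
$\#$. Its \emph{trace} has one letter for each of its blocks. Run the
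automaton on the trace, resolving each random choice by the length modulo
$n$ of the corresponding block. The segment \emph{passes} if this run
accepts or if the following $\#$-block has even length. The regular guard
$g$ says that all segments pass. If the block lengths of $w$ were
independent and uniform modulo $n$, then $g$ would hold with probability
\[
\mathit{pass}(w)=\prod_{\text{segments of $w$, with trace $u$}}
\frac{1+\mathit{acc}(u)}{2}.
\]

\emph{The system.}
The channel starts empty and is never read. In the main location Alice
either sends a letter or starts a \emph{test}. A test sends $\$$, then $\#$,
and then waits until all blocks have even length. Call the contents at that
moment $w_k$, for the $k$-th test. After one more perturbation the system
evaluates $g$. It returns to the main location, passing through the goal
location if and only if $g$ holds.

\emph{Tests are accurate.}
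Let $f(y)=\lambda+(1-\lambda-\lambda')y+\lambda'y^2$. We have $|f(\zeta)|<1$
for every $n$-th root of unity $\zeta\neq1$, and a block of length $l$
vanishes with probability $\lambda^l$. By Fourier inversion there are $C$
and $r\in(0,1)$ with the following property. After one perturbation, a
block of length $l$ is nonempty and has a uniform length modulo $n$, up to
an error $Cr^l$ in total variation. So the conditional probability that
test $k$ succeeds differs from $\mathit{pass}(w_k)$ by at most
\[
\mathit{err}_k=\min\Bigl(1,\ C\sum_{\text{blocks of }w_k}r^{\text{length}}\Bigr).
\]

Suppose there are $B$ blocks when the wait begins. Their descendants evolve
independently. Let $Z_j$ be the number of descendants of one of them after
$j\geq1$ perturbations. A message has descendants forever with probability
$1-\pi$, where $\pi=\lambda/\lambda'$. Conditioning on all but one of the
faults in the last perturbation shows that $Z_j$ has either parity with
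probability at least some $c>0$, uniformly in $j$ and in the initial length.
For even parity this holds conditionally on the past, so the wait ends
almost surely.

If three consecutive blocks all have an odd number of descendants, the
middle ones still form a block, and the wait goes on. So the wait ends
within $B$ perturbations with probability at most
$B(1-c^3)^{\lfloor B/3\rfloor}$.

The iterates $f_j(r)$ and $f_j(0)$ stay below $\max(r,\pi)<1$. They converge
geometrically to $\pi$, since $f'(\pi)=1+\lambda-\lambda'<1$. So for a block of
initial length $l$, the quantity
$\EX[r^{Z_j};Z_j>0]=f_j(r)^l-f_j(0)^l$ decays geometrically in $j$, uniformly
in $l$. Merging blocks only lowers $\sum r^{\text{length}}$. Summing over the
$B$ blocks and over all $j>B$, we find $C'$ and $\beta'\in(0,1)$ with
$\EX[\mathit{err}_k\mid B]\leq C'\beta'^{\,B}$.

Let $X_k$ count those of the first $k$ tests whose $\$$ and $\#$ both have
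descendants forever. These messages have fresh trees, so $X_k$ is binomial
with parameters $k$ and $(1-\pi)^2$. (For tests that never occur, use
independent dummy trees, and put $\mathit{err}_k=\mathit{pass}(w_k)=0$.) At
test $k$ we have $B\geq X_k$, and $w_k$ has at least $X_k$ segments. Hence
$\EX[\mathit{err}_k]$ decays geometrically under every strategy, and
$\sum_k\mathit{err}_k<\infty$ almost surely. By L\'evy's conditional
Borel--Cantelli lemma, almost surely,
\[
\text{the goal is visited infinitely often}\iff
\sum_k\mathit{pass}(w_k)=\infty .
\]

\emph{If the value is $v<1$}, then $\mathit{pass}(w_k)\leq((1+v)/2)^{X_k}$. The
sum has finite expectation, so every strategy of Alice loses.

\emph{If the value is $1$}, choose nonempty words $u_i$, without equal
consecutive letters, with $\mathit{acc}(u_i)\geq1-2^{-i}$. Choose $N_i$ with
$(|u_i|+1)\pi^{N_i}\leq2^{-i}$. In stage $i$ Alice sends each letter of $u_i$
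in turn, $N_i$ times each, runs a test, and then sends $\#$ another $N_i$
times. By the Borel--Cantelli lemma there is almost surely an $i_0$ such
that, in all stages $i\geq i_0$, each of these groups of $N_i$ messages has
descendants forever.

The first $i_0$ stages then account for at most $i_0$ segments. Each later
stage $i$ accounts for at most one, with trace $u_i$ or $u_i\$$. So
$\mathit{pass}(w_k)\geq2^{-i_0}\prod_{i\geq1}(1-2^{-i-1})>0$ for all $k$, and
Alice wins.
\end{proof}

\section{Concluding remarks}

Almost-sure generalized B\"uchi games on faulty channels do not need a
finite attractor to be decidable. For stable games it is enough that the
faults be non-critical. What takes the place of a return to finitely many
configurations is a return to finitely many \emph{observable shapes}, on
which a bounded number of favourable outcomes suffices to reach a goal.
For losses and duplications, Theorem~\ref{th-frontier} shows exactly how far
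this goes, and shows that the condition $\lambda'<\lambda$ of~\cite{BS13} is
necessary when all regular guards are allowed.

Several questions remain. We have not classified critical fault models
other than $\theta_{\lambda,\lambda}$, and our proof for
$\theta_{\lambda,\lambda}$ uses two channels and emptiness tests. We give no
complexity bound for the algorithm. It is also natural to ask whether limit
arenas can be used to approximate probabilities in the non-critical Markov
chains that are not decisive.

\appendix
\section{Proofs of Lemmas~\ref{lem-flood} and~\ref{lem-settle}}

\begin{proof}[Proof of Lemma~\ref{lem-flood}]
(1) Some letter of $K$ has a replacement word with two occurrences of
letters of $K$, since otherwise all row sums of $G_K$ would be at most $1$.
The class is strongly connected and messages can wait intact. So one letter
of $K$ can produce any number of letters of $K$. Each of these can then
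produce any chosen letter of $\Gamma_K$, and all descendants lie in
$\Gamma_K$.

(2) It suffices to treat one class $K$. For a word over $\Gamma_K$, let
$\mathit{ar}$ denote its largest number of arches, or $0$ if some letter is
missing. This function is superadditive under concatenation.

By the Perron--Frobenius theorem, for $a\in K$ the expected number of letters
of $K$ in $\theta^k(a)$ tends to infinity. By~(1), each of them becomes a
$1$-flood after a fixed number of further perturbations with probability
bounded below. So we can find by search a $k$ such that
$\EX\,\mathit{ar}(\theta^k(a))\geq4$ for all $a\in K$.

Let $f$ be an $n$-flood, cut into $n$ arches. Independently, each arch keeps
one copy of every letter intact for $k$ perturbations with probability at
least $\alpha=p^{k|M|}$. Each arch also contains a letter $a\in K$, and the
corresponding $n$ variables $\mathit{ar}(\theta^k(a))$ are independent and
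bounded by $b^k$. Let $\gamma=\min(\alpha^2/2,\,2b^{-2k})$. By Hoeffding's
inequality, with probability at least $1-2e^{-\gamma n}$,
\[
\mathit{ar}(\theta^t(f))\geq\alpha n/2\quad\text{for all }t\leq k,
\qquad\text{and}\qquad \mathit{ar}(\theta^k(f))\geq3n .
\]
For $t\leq k$, the word $f^{[t]}$ is $\theta^t(f)$ with at most $kb^k$ letters
removed. So if $\alpha n/2\geq m+kb^k$, then on this event
$f^{[0]},\ldots,f^{[k]}$ are $m$-floods and $f^{[k]}$ is a $2n$-flood.

Repeating the argument with $2n,4n,\ldots$, the total probability of failure
is at most $\sum_{i\geq0}2e^{-\gamma2^in}$. Take for $m^+$ an $n$ that
satisfies the inequality above and makes this sum at most $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-settle}]
We use induction on the classes, starting from those that reach no other
class. Fix a class $K$. Let $d_t$ be the largest probability that a letter
of $K$ is not settled at age $t$. Let $d'_t$ be the same quantity for the
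letters of $\Gamma_K\smallsetminus K$, or $0$ if there are none. By induction
$d'_t$ decays geometrically. It is enough to find $k$ and $t_0$ such that
\begin{equation}\label{eq-rec}
d_{t+k}\leq\tfrac12\,d_t+b^kd'_t\qquad\text{for all }t\geq t_0 .
\end{equation}

Let $a\in K$, and let $Z_k$ be the number of letters of $K$ in $\theta^k(a)$.
If all messages of $\theta^k(a)$ are settled at age $t$, then $a$ is settled
at age $t+k$, because $\Ecal$ is a monoid. When $K$ is subcritical, choose
$k$ with $\EX Z_k\leq1/2$ for all $a\in K$. A union bound
gives~\eqref{eq-rec}.

Suppose that $K$ is supercritical. Say that a letter of $K$ \emph{floods by
age $t$} if all its generations from the $t$-th on are $m$-floods of type
$K$. By Lemma~\ref{lem-flood} there are $t_0$ and $y\in(0,1)$ such that every
letter of $K$ floods by age $t_0$ with probability at least $1-y$.

If one of the $Z_k$ letters floods by age $t$, then all generations of $a$
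from $t+k$ on are words over $\Gamma_K$ that contain an $m$-flood of type $K$.
They are thus $m$-floods themselves, with image $e_K$, and $a$ is settled at
age $t+k$. So for $a$ to be unsettled, some message of $\theta^k(a)$ must be
unsettled while none of the other letters of $K$ floods. For $t\geq t_0$, by
independence, this has probability at most
\[
\EX\bigl[Z_k\,y^{Z_k-1}\bigr]\,d_t+b^kd'_t .
\]

Whenever $1\leq Z_k\leq n$, the next perturbation loses all letters of $K$
with probability at least $p^n$, and they never reappear. So almost surely
$Z_k$ tends to $0$ or to infinity. The function $z\mapsto zy^{z-1}$ is bounded
and vanishes at $0$ and at infinity. By dominated convergence,
$\EX[Z_k\,y^{Z_k-1}]\leq1/2$ for large $k$ and all $a\in K$, which
gives~\eqref{eq-rec}.
\end{proof}

\end{document}
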